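# The Optimal Tradeoff Between Information Leakage and Accuracy in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When $N$ nodes minimize a sum of private objectives over $\mathbb R^d$, their messages leak information about their data. Prior work bounds this leakage for particular algorithms, such as ADMM with perturbed and secret penalty terms. We determine, to second order, the least leakage of any algorithm with a public transcript. For smooth, strongly convex objectives built from independent, continuously distributed data, the least mutual information between data and transcript at accuracy $\alpha$ is

$$Nd\,\log\frac1\alpha+\frac{Nd(d+1)}4\,\log\log\frac1\alpha+O\Big(\log\log\log\frac1\alpha\Big).$$

The first term comes from the minimizer and the local gradients there. The second comes from the local Hessians, which must leak although they play no part in the optimality condition. The lower bound allows arbitrary messages, secret parameters and infinitely many rounds. Both terms are attained by penalty-perturbed ADMM with a public, constant penalty and geometrically vanishing noise. We also deduce that the differential privacy loss of every distributed solver for objective perturbation must grow with its precision.

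## 1 Introduction

In distributed learning, several nodes fit one model to data that they do not wish to pool. Algorithms such as the alternating direction method of multipliers (ADMM) replace the exchange of data by an exchange of intermediate results. An observer can combine these results across iterations, so privacy has to be assessed on the whole transcript.

Zhang, Khalili and Liu (2018) bounded the differential privacy loss of an entire run of ADMM. They perturb the penalty term and let each node keep its penalty parameter secret, and they argue that this secrecy gives further protection. Random penalties are also studied by Xiao et al. (2019). The bound of Zhang et al. grows with every iteration. Part of it comes from a Jacobian determinant and is unaffected by the amount of noise. Their work thus raises two questions. How much accumulated leakage is forced by accuracy alone? How much can secret parameters save?

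The existing limits address other questions.

- Nozari et al. (2015) rule out differential privacy for stable dynamics with vanishing message noise.
- Gade and Vaidya (2016) and Yu et al. (2024) identify what particular algorithms disclose.
- Li et al. (2020) measure leakage by mutual information and bound it below by what the output and the corrupted inputs reveal. Yu et al. (2026) study such bounds for nonlinear aggregation.
- Lowy and Razaviyayn (2021) obtain optimal error rates at a fixed approximate differential privacy budget.
- Tsitsiklis and Luo (1987) show that two parties need order $d\log(1/\alpha)$ bits of communication.

For discrete functions, it is classical that computing a value can force disclosure of more than that value (Kushilevitz, 1992; Bar-Yehuda et al., 1993). The exact information cost is known for a few functions, such as AND (Braverman et al., 2013).

In this study we find the first two terms of the information cost of distributed convex optimization, with their exact constants. The first term follows from a short argument. One might expect the remaining cost to be bounded, because the minimizer and the local gradients already certify optimality and each node can check its own part of that certificate. Our main result is that the remaining cost is unbounded. In the sense of entropy, every algorithm discloses the local Hessians to an average precision of about $(\log(1/\alpha))^{-1/2}$ per entry, and this exponent is exact. We know of no earlier lower bound of this kind for arbitrary algorithms.

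Section 2 gives the model. Section 3 states the lower bound, and Section 4 gives a matching private ADMM. Section 5 discusses consequences and Section 6 concludes. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Problem Formulation

A connected network has $N\ge2$ nodes. Node $i$ has neighbors $\mathscr V_i$, degree $V_i$, data $D_i$ and objective $O_i(f)=O(f,D_i)$. Write $D=(D_1,\dots,D_N)$ and

$$f^*=\arg\min_{f\in\mathbb R^d}\sum_iO_i(f),\qquad g_i=\nabla O_i(f^*),\qquad H_i=\nabla^2O_i(f^*).$$

Since $\sum_ig_i=0$, the first-order information at the optimum is $Z=(f^*,g_1,\dots,g_{N-1})\in\mathbb R^{Nd}$. Let $H=(H_1,\dots,H_N)$. We identify symmetric matrices with $\mathbb R^n$, where $n=d(d+1)/2$. Differential entropy is denoted by $h$ and Shannon entropy by $\mathrm{Ent}$. Logarithms are natural.

***Assumption 1:*** Each $O_i$ is twice differentiable, $\mu I\preceq\nabla^2O_i\preceq MI$ with $\mu>0$, and $\nabla^2O_i$ is $M$-Lipschitz.

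***Assumption 2:*** The $D_i$ are independent, $\mathbb E\|\nabla O_i(0)\|^4\le M$, and $(Z,H)$ has a density with $h(Z,H)\ge-M$.

These assumptions imply that $Z$ has a bounded fourth moment. They hold for $\ell_2$-regularized logistic or least squares classification when each node has at least $d+1$ samples whose features have a bounded joint density on the unit ball (Appendix E).

### 2.2 Algorithms and Their Leakage

Let $X_i$ consist of $D_i$ and an independent private random seed. In an *algorithm*, the nodes take turns sending messages $\tau_1,\tau_2,\dots$, which may be empty. Each message is a measurable function of the sender's $X_i$ and the earlier messages. Messages may take values in any standard Borel space, and there may be infinitely many.

The observer sees the transcript $\tau=(\tau_1,\tau_2,\dots)$. The nodes share no secret key. Secret penalties, step sizes, initial points and noise are all covered by the seeds.

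**Definition 2.1.** An algorithm is *$\alpha$-accurate* if its output $\hat f=\hat f(\tau)$ satisfies $\mathbb E\|\hat f-f^*\|^2\le\alpha^2$. Its *leakage* is $I(D;\tau)$. The infimum of the leakage over all $\alpha$-accurate algorithms is $\mathscr I(\alpha)$.

Throughout,

$$L=\log(1/\alpha),\qquad \ell=\log L .$$

Positive constants $c,C$ may change from line to line. They depend only on $N,d,\mu,M$, and in the upper bound also on the network and the algorithm's fixed parameters. We assume that $\alpha$ is below such a constant.

### 2.3 Private ADMM Proposed in Zhang et al. (2018)

With a common penalty and dual step size $\eta>0$, the penalty perturbation method is

$$f_i(t)=\arg\min_f\Big\{O_i(f)+2\lambda_i(t-1)^Tf+\eta\sum_{j\in\mathscr V_i}\Big\|f+\epsilon_i(t)-\frac{f_i(t-1)+f_j(t-1)}2\Big\|^2\Big\},\tag{1}$$

$$\lambda_i(t)=\lambda_i(t-1)+\frac\eta2\sum_{j\in\mathscr V_i}\big(f_i(t)-f_j(t)\big).\tag{2}$$

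Here $\epsilon_i(t)$ is private noise and $f_i(t)$ is broadcast. Without noise this is conventional ADMM. Zhang et al. also allow $\eta$ in (1) to be replaced by a secret increasing sequence $\eta_i(t)$.

## 3 Leakage of Arbitrary Algorithms

### 3.1 Gradients

**Lemma 3.1.** *If $X_1,\dots,X_N$ are independent, they remain independent given any initial part of the transcript, or all of it. Under Assumptions 1 and 2, every $\alpha$-accurate algorithm admits an estimate $\hat Z(\tau)$ with $\mathbb E\|\hat Z-Z\|^2\le C\alpha^2$. Hence $h(Z\mid\tau)\le-NdL+C$.*

The first statement is the standard rectangle property of communication protocols.

### 3.2 Hessians

**Theorem 3.1.** *Under Assumptions 1 and 2, every $\alpha$-accurate algorithm satisfies, for every two nodes $i\ne j$,*

$$h(H_i\mid\tau)+h(H_j\mid\tau)\le-n\ell+C\log\ell .\tag{3}$$

*Consequently,*

$$I(H;\tau)\ge\frac{Nn}2\,\ell-C\log\ell,\qquad I(D;\tau)\ge NdL+\frac{Nn}2\,\ell-C\log\ell .\tag{4}$$

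By (3), a node can disclose substantially less than $n\ell/2$ about its Hessian only if every other node discloses correspondingly more.

The proof follows the observer's posterior as it contracts around the optimum. At small scales the objectives are nearly quadratic, and three facts apply.

1. Unless much has already leaked about the Hessians, the posterior cannot skip many scales (Lemma B.1). There are therefore $L/\ell^{O(1)}$ separate stages.
2. At each stage, independence of the nodes forces the conditional law of the optimum to depend on the Hessians. Locating the optimum at the next scale reveals information at least proportional to a mixed second difference of $\log\det(H_1+H_2)$ (Lemma B.2).
3. If the plausible pairs of Hessians fill a volume $v$, this difference is often at least of order $v^{1/n}$ (Lemma B.3).

Only $O(\ell)$ information can be gained before $v$ falls below $L^{-n}$. Summing over the stages gives $Lv^{1/n}\le\ell^{O(1)}$, which is (3).

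## 4 Private ADMM with Vanishing Perturbation

Conventional ADMM contracts a suitable norm by a factor $\kappa<1$ that depends only on $\mu,M,\eta$ and the network (Shi et al., 2014). We let the noise decay slightly more slowly. Geometrically decaying noise is a familiar device (Huang et al., 2015). What is new here is its optimality.

> **Algorithm 1: Vanishing penalty perturbation**
>
> **Parameters:** public $\eta>0$, $\gamma\in(\kappa,1)$ and horizon $T$.
>
> **Initialize:** $f_i(0)=\lambda_i(0)=0$ for all $i$.
>
> **For** $t=1,\dots,T$: each node draws $\epsilon_i(t)\sim\mathcal N(0,\gamma^{2t}I)$, computes and broadcasts $f_i(t)$ by (1), and updates $\lambda_i(t)$ by (2).
>
> **Output:** $\hat f=f_1(T)$.

**Theorem 4.1.** *Under Assumptions 1 and 2, there is $T=O(L)$ for which Algorithm 1 is $\alpha$-accurate and*

$$I(D;\tau)\le NdL+\frac{Nn}2\,\ell+C,\qquad I(D;\tau\mid Z,H)\le C .$$

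The second inequality says that everything beyond second order at the optimum leaks only a bounded amount, however high the accuracy. Theorems 3.1 and 4.1 together give the main result.

**Theorem 4.2.** *Under Assumptions 1 and 2, on every connected network,*

$$-C\log\log\log\frac1\alpha\ \le\ \mathscr I(\alpha)-Nd\log\frac1\alpha-\frac{Nd(d+1)}4\log\log\frac1\alpha\ \le\ C .$$

## 5 Discussion

### 5.1 Secret penalties

Algorithm 1 has no secret apart from its additive noise, while Theorem 3.1 allows any private mechanism. At a given accuracy, secret or adaptive penalties therefore save at most $O(\log\log\log(1/\alpha))$ in leakage. The same holds for replacing ADMM by any other algorithm.

### 5.2 Differential privacy

Objective perturbation (Chaudhuri et al., 2011) adds a random linear term once and releases the exact perturbed minimizer. One might hope to distribute it at a privacy cost independent of the solver's precision. This is impossible.

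Let each node hold $B\ge n$ samples, with $\|x\|\le1$ and $y=\pm1$, and set

$$O_i(f)=\frac1{2B}\sum_{(x,y)}(1-yf^Tx)^2+\frac\mu2\|f\|^2+b_i^Tf .$$

The secret vectors $b_i$ are independent and have a fixed bounded density with finite fourth moment.

**Corollary 5.1.** *Suppose an algorithm finds the perturbed minimizer with mean squared error at most $\alpha^2$ on every dataset. If its transcript is $\varepsilon$-differentially private, or merely $(\varepsilon^2/2)$-zero-concentrated differentially private, then*

$$\varepsilon\ge\min\Big\{1,\ \frac{\sqrt{\log(1/\alpha)}}{B\,(\log\log(1/\alpha))^{C}}\Big\}.$$

*The constant $C$ and the threshold on $\alpha$ do not depend on $B$.*

The loss here is caused by the dependence of the Hessians on the data, which is also the source of the Jacobian term of Zhang et al. Some accumulation of this kind is therefore unavoidable.

### 5.3 Comparison and limitations

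A logarithmic amount of Fisher information about a slope also appears in efficient adaptive designs for root finding (Lai and Robbins, 1979). There the observation model is fixed, whereas here the nodes may choose any messages. Our upper bound uses the usual covering argument that charges half a logarithm per parameter (cf. Clarke and Barron, 1990).

The results are asymptotic in $\alpha$ for fixed $N,d$ and conditioning. We make no claim about the size of the second term at practical accuracies. They do not conflict with the gains that Zhang et al. observe at limited privacy budgets, where the error does not tend to zero. Secret keys and computational assumptions lie outside the model.

## 6 Conclusions

Distributed optimization over a public channel must disclose $\log(1/\alpha)$ per coordinate of the first-order information at the optimum, and on average $\frac12\log\log(1/\alpha)$ per entry of the local Hessians. All other leakage can be kept bounded. Penalty-perturbed ADMM attains both limits. Whether the remainder in Theorem 4.2 is bounded remains open.

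# Supplementary Materials

## A Proof of Lemma 3.1

Given the earlier messages, the next message is a function of one $X_i$. Conditioning on it changes only that factor of a product law. Induction gives independence after finitely many messages, and martingale convergence gives it for the whole transcript.

The vectors $\nabla O_i(\hat f)$ are therefore independent given $\tau$, and their sum has norm at most $NM\|\hat f-f^*\|$. Let $\hat g_i=\mathbb E[\nabla O_i(\hat f)\mid\tau]$. Conditional variances add, so

$$\sum_i\mathbb E\|\nabla O_i(\hat f)-\hat g_i\|^2\le N^2M^2\alpha^2 .$$

Also $\|\nabla O_i(\hat f)-g_i\|\le M\|\hat f-f^*\|$. Take $\hat Z=(\hat f,\hat g_1,\dots,\hat g_{N-1})$. The entropy bound follows because Gaussians maximize entropy at a given second moment. ∎

## B Three Lemmas on Two Quadratic Objectives

Let $\mathcal K$ be the set of symmetric matrices with spectrum in $[\mu/2,2NM]$. For $\theta_i=(A_i,a_i)\in\mathcal K\times\mathbb R^d$, $i=1,2$, let $\zeta=(x,g)\in\mathbb R^{2d}$ solve

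$$A_1x-g=a_1,\qquad A_2x+g=a_2 .\tag{5}$$

For fixed $A=(A_1,A_2)$, the linear map $\zeta\mapsto(a_1,a_2)$ and its inverse have norm at most $C$.

A *state* is a law under which $\theta_1,\theta_2$ are independent and have densities $p_1,p_2$. In a state we write:

- $\nu_i$ for the density of $A_i$, and $\nu(A)=\nu_1(A_1)\nu_2(A_2)$, using the same symbols for the corresponding measures;
- $q$ for the density of $\zeta$, and $F_i$ for the joint density of $(A_i,\zeta)$;
- $P_A$ for the conditional law given $A$.

Define the bounded function

$$\Delta(A,A')=\log\frac{\det(A_1+A_2)\,\det(A_1'+A_2')}{\det(A_1'+A_2)\,\det(A_1+A_2')} .$$

### B.1 The posterior cannot skip scales

The next proof adapts the two-point argument of projection theory (Kaufman, 1968).

**Lemma B.1.** *Let $0<\beta<1/2$, $\Lambda\ge1$ and $r>0$. Suppose that in some state every ball of radius $r$ contains $\zeta$ with probability at most $1-\beta$, and*

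$$P\big(F_i(A_i,\zeta)>\Lambda q(\zeta)\big)\le\beta^2/32\qquad(i=1,2).\tag{6}$$

*Then for some $j\in\{1,2\}$ we have $P(p_j(\theta_j)>\Gamma r^{-d})\le\beta$, where $\Gamma=C\Lambda^4/\beta^4$.*

*Proof.* Let $\{i,j\}=\{1,2\}$. Replace $\theta_j$ by an independent copy, let $\zeta'=(x',g')$ be the new solution, and put $w_j=x'-x$. Equation $i$ of (5) is unchanged, so $g'=g\pm A_iw_j$ and $\|\zeta'-\zeta\|\le C\|w_j\|$. We first show that for all $K,s>0$,

$$P\big(p_i(\theta_i)>K,\ \|w_j\|\ge s\big)\le\frac{\beta^2}{16}+\frac{C\Lambda^2}{Ks^d}.\tag{7}$$

Given $\theta_i$, the points $x,x'$ are independent and identically distributed. For fixed $A_i$, the change of variables $(a_i,x)\mapsto\zeta$ preserves volume. Hence $(A_i,\zeta,x')$ has density

$$F_i(A_i,\zeta)\,F_i(A_i,\zeta')/p_i(\theta_i).$$

Discard the event in (6) for both $\zeta$ and $\zeta'$, at a cost of $\beta^2/16$. On what remains of the event in (7), this density is at most $\Lambda^2q(\zeta)q(\zeta')/K$.

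If $\|w\|\ge s$, the linear map $A_i\mapsto A_iw$ is onto $\mathbb R^d$ with singular values at least $s/\sqrt2$. It therefore sends Lebesgue measure on $\mathcal K$ to a measure with density at most $Cs^{-d}$. Integrating $q(\zeta')$ over $A_i$ and $x'$ gives at most $Cs^{-d}$. Integrating over $\zeta$ proves (7).

Two independent copies of $\zeta$ are more than $r$ apart with probability at least $\beta$. One passes between them by resampling $\theta_1$ and then $\theta_2$. So for some $j$ we have $P(\|w_j\|\ge cr)\ge\beta/2$. With $K=C\Lambda^2/(\beta r^d)$, inequality (7) gives

$$P(p_i(\theta_i)\le K)\ge\beta/4 .$$

Now fix $(\theta_1,\theta_2)$ and resample $\theta_i$. The new values for which $\|w_i\|<s$ have Lebesgue measure at most $Cs^d$. Taking $s^d=c\beta/K$, we get

$$P(\|w_i\|\ge s\mid\theta_1,\theta_2)\ge\beta/4-CKs^d\ge\beta/8 .$$

Apply (7) with the nodes exchanged and the threshold $K'=C\Lambda^2/(\beta^2s^d)$. This gives $(\beta/8)\,P(p_j(\theta_j)>K')\le\beta^2/8$, and $K'=C\Lambda^4\beta^{-4}r^{-d}$. ∎

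### B.2 Each scale carries information about the matrices

The next lemma is a local, quantitative argument in the spirit of the Darmois–Skitovich theorem on independent linear forms. The *spread* of a real random variable is its interquartile range.

**Lemma B.2.** *Fix a state, pairs $A,A'$ with $\Delta=\Delta(A,A')\ne0$, a point $\zeta_c$, and numbers $r>0$, $R\ge C$, $0<b\le1$. Assume:*

1. *$P_A(\|\zeta-\zeta_c\|\le r)\ge7/8$.*
2. *For some $j$ and every unit vector $v$, the spread of $v^Ta_j$ under $P_A$ is at least $br$.*
3. *$Q$ is a cube that contains the ball of radius $CRr$ about $\zeta_c$ and is divided into subcubes of side $r/R$.*

*Let $\bar P_A$ be the law of the subcube containing $\zeta$ under $P_A(\cdot\mid\zeta\in Q)$, and similarly for other pairs. Whenever the three laws below are defined,*

$$\delta:=\max\big\{\mathrm{TV}(\bar P_A,\bar P_{(A_1',A_2)}),\ \mathrm{TV}(\bar P_A,\bar P_{(A_1,A_2')})\big\}\ \ge\ c|\Delta|^{1/2}-\frac C{Rb\Delta^2}.$$

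*Proof.* Translate so that $\zeta_c=0$. This shifts each $a_i$ by a function of $A_i$ and preserves the hypotheses. Put

$$y_1=A_1x-g,\quad y_2=A_2x+g,\quad J=A_1+A_2,\quad U_i=A_i'-A_i,\quad E_i=U_i(J+U_i)^{-1}.$$

Then $\|E_i\|\le C$ and $x=J^{-1}(y_1+y_2)$. Direct calculation gives

$$\begin{aligned}y_1+E_1y_2&=J(J+U_1)^{-1}(A_1'x-g),\\ y_2+E_2y_1&=J(J+U_2)^{-1}(A_2'x+g).\end{aligned}\tag{8}$$

This yields three independence relations:

- under $P_A$, the vector $y_1$ is independent of $y_2$;
- under $P_{(A_1',A_2)}$, the vector $y_1+E_1y_2$ is independent of $y_2$;
- under $P_{(A_1,A_2')}$, the vector $y_2+E_2y_1$ is independent of $y_1$.

Taking determinants of the two sides of (8), as linear maps of $\zeta$, gives $\det(I-E_1E_2)=e^\Delta$. So $E_1E_2$ has a complex eigenvalue $\lambda$ with $c|\Delta|\le|\lambda|\le C$.

*A test of independence.* Take a real vector $v$ with $\|v\|\le C$. Under $P_A$, let $[k_1,k_1+s_1]$ and $[k_2,k_2+s_2]$ be the interquartile intervals of $v^Ty_1$ and $v^TE_1y_2$, and suppose $s_2>0$. Hypothesis 1 gives $s_2\le Cr$. We claim that

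$$\delta\ge c\,\frac{s_2}{s_1+s_2}-\frac{Cr}{Rs_2}.\tag{9}$$

Choose the following functions with values in $[0,1]$.

- $\phi$ rises linearly from $0$ to $1$ on $[k_1+k_2,\ k_1+k_2+s_1+s_2]$ and is constant on either side.
- $\chi$ is $1/(Rr)$-Lipschitz on $\mathbb R^d$. It equals $1$ within radius $Rr$ and $0$ beyond radius $2Rr$.
- $\psi_-(y_2)$ is a ramp that equals $1$ when $v^TE_1y_2\le k_2$ and $0$ when $v^TE_1y_2\ge k_2+s_2/3$.
- $\psi_+(y_2)$ is a ramp that equals $0$ when $v^TE_1y_2\le k_2+2s_2/3$ and $1$ when $v^TE_1y_2\ge k_2+s_2$.

Multiply both $\psi_\pm$ by a $C/r$-Lipschitz cutoff that equals $1$ for $\|y_2\|\le Cr$ and $0$ for $\|y_2\|\ge2Cr$. Hypothesis 1 gives $\mathbb E_A\psi_\pm\ge1/8$.

With $y=y_1+E_1y_2$, consider the matrix of test functions

$$\begin{pmatrix}\chi(y)\phi(v^Ty)\psi_+(y_2)&\chi(y)\phi(v^Ty)\psi_-(y_2)\\ \chi(y)\psi_+(y_2)&\chi(y)\psi_-(y_2)\end{pmatrix}.$$

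Its entries are supported in $Q$ and are $C/s_2$-Lipschitz in $\zeta$. Its expectation under $P_{(A_1',A_2)}$ has determinant zero, by independence. Conditioning on $Q$ only multiplies that expectation by a scalar. Replacing each entry by a constant on each subcube shows that the expectation under $P_A$ has determinant at most $C\delta+Cr/(Rs_2)$ in absolute value.

We now bound the same determinant from below. Replacing $\chi(y)$ by $\chi(y_1)$ changes each entry by at most $C/R$. The function

$$\Phi(t)=\mathbb E_A\big[\chi(y_1)\,\phi(v^Ty_1+t)\big]$$

is nondecreasing. With probability at least $3/8$, we have $\chi(y_1)=1$ and $v^Ty_1\in[k_1,k_1+s_1]$. Therefore

$$\Phi(k_2+2s_2/3)-\Phi(k_2+s_2/3)\ge\frac{s_2}{8(s_1+s_2)} .$$

By independence under $P_A$, the determinant is at least this increment times $\mathbb E_A\chi(y_1)\,\mathbb E_A\psi_+\,\mathbb E_A\psi_-$, minus $C/R$. This proves (9). The same inequality holds with the nodes exchanged.

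*Choice of direction.* Let $u\in\mathbb C^d$ be a unit vector with $u^TE_1E_2=\lambda u^T$. Put $Y_1=u^Ty_1$ and $Y_2=u^TE_1y_2$. Let $\sigma_i$ be the supremum, over complex $\omega$ with $|\omega|=1$, of the spread of $\mathrm{Re}(\omega Y_i)$ under $P_A$. Since $\|E_1^Tu\|\ge c|\lambda|$, hypothesis 2 gives

$$\max(\sigma_1,\sigma_2)\ge c|\lambda|br .$$

If $\sigma_2\ge|\lambda|^{1/2}\sigma_1$, apply (9) with $v=\mathrm{Re}(\omega u)$. For a suitable $\omega$ we have $s_1\le\sigma_1$ and $s_2\ge\sigma_2/2$.

Otherwise apply the exchanged inequality with $v=\mathrm{Re}(\omega E_1^Tu)$. Now $v^Ty_2=\mathrm{Re}(\omega Y_2)$ and $v^TE_2y_1=\mathrm{Re}(\omega\lambda Y_1)$. For a suitable $\omega$ their spreads satisfy $s_1\le\sigma_2$ and $s_2\ge|\lambda|\sigma_1/2$.

In both cases $s_2/(s_1+s_2)\ge c|\lambda|^{1/2}$ and $s_2\ge c|\lambda|^2br$. The lemma follows from (9). ∎

### B.3 The log determinant is not additive on large rectangles

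We use the following theorem of Hörmander (1973). Suppose a smooth real phase $\varphi(u,v)$ on $\mathbb R^n\times\mathbb R^n$ has a nonsingular mixed Hessian on the support of a smooth, compactly supported amplitude $\chi$. Then the integral operator with kernel $\chi e^{\mathrm it\varphi}$ has $L^2$ operator norm at most $Ct^{-n/2}$ for $t>0$.

The theorem applies to $\log\det(A_1+A_2)$ near $\mathcal K^2$. Its mixed Hessian is the negative definite form $(U,V)\mapsto-\mathrm{tr}(J^{-1}UJ^{-1}V)$, where $J=A_1+A_2$.

**Lemma B.3.** *Let $S=S_1\times S_2\subset\mathcal K^2$ have mass $m=\nu(S)>0$, and suppose $\nu_i\le\Theta_i$ on $S_i$. Then for every $A\in\mathcal K^2$,*

$$\nu\Big\{A'\in S:\ |\Delta(A,A')|\ge c\Big(\frac m{\Theta_1\Theta_2}\Big)^{1/n}\Big\}\ge\frac m4 .$$

*Proof.* For fixed $A$, the function $\Delta(A,A')$ equals $\log\det(A_1'+A_2')$ plus a function of $A_1'$ plus a function of $A_2'$. Hence

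$$\Big|\int_Se^{\mathrm it\Delta}\,d\nu\Big|\le Ct^{-n/2}\|\nu_1\mathbf 1_{S_1}\|_2\|\nu_2\mathbf 1_{S_2}\|_2\le Ct^{-n/2}\sqrt{\Theta_1\Theta_2m}.$$

For $t=C'(\Theta_1\Theta_2/m)^{1/n}$ with $C'$ large, this is at most $m/4$. If $|t\Delta|<1/2$ held on more than three quarters of the mass of $S$, the real part of the integral would be at least $(\frac34\cdot\frac78-\frac14)m>m/4$. ∎

## C Proof of Theorem 3.1

### Step 1: Reduction to two nodes

Let $\rho=\alpha^{1/4}$. For a random $Y\in\mathbb R^k$, let $[Y]$ be its cell in the grid of side $\rho$, and put

$$h_\rho(Y\mid\tau)=\mathrm{Ent}([Y]\mid\tau)+k\log\rho .$$

We use three elementary facts.

- $h(Y\mid\tau)\le h_\rho(Y\mid\tau)$.
- If $\mathbb E\|Y-Y'\|^2\le C\rho^2$, then $\mathrm{Ent}([Y]\mid[Y'])\le C$. Indeed, an integer vector with bounded second moment has bounded entropy.
- If $Y,Y'$ are independent given $\tau$, then $h_\rho(Y+Y'\mid\tau)\ge h_\rho(Y\mid\tau)-C$. This follows by conditioning on $Y'$.

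The matrices $\hat H_i=\nabla^2O_i(\hat f)$ are independent given $\tau$, and $\mathbb E\|\hat H_i-H_i\|^2\le C\alpha^2$. So (3) follows if we prove

$$h_\rho\Big(\hat H_i,\ \sum_{j\ne i}\hat H_j\ \Big|\ \tau\Big)\le-n\ell+C\log\ell .\tag{10}$$

Call node $i$ node 1, and merge the others into node 2 by adding their objectives. From now on $X=(X_1,X_2)$, $\hat H=(\hat H_1,\hat H_2)$ and $z=(f^*,\nabla O_1(f^*))$.

Assumption 2 and subadditivity of entropy give $h(z)\ge-C$. By Lemma 3.1, $z$ can be estimated from $\tau$ with mean squared error $C\alpha^2$.

### Step 2: Reduction to quadratic objectives

The variables introduced below are used only in the analysis. Given $X$, draw $z_0=(x_0,g_0)$ uniformly from

$$\mathcal S_X=\big\{(x,g):\ \|\nabla O_1(x)-g\|\le\rho^2,\ \ \|\nabla O_2(x)+g\|\le\rho^2\big\}.$$

The map $(x,g)\mapsto(\nabla O_1(x)-g,\nabla O_2(x)+g)$ is a bi-Lipschitz bijection that vanishes at $z$. Hence $\|z_0-z\|\le C\rho^2$, and the volume of $\mathcal S_X$ lies between $c\rho^{4d}$ and $C\rho^{4d}$.

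Let $\Xi_i,\xi_i$ be independent and uniform on the unit cubes of $\mathbb R^n$ and $\mathbb R^d$. Define

$$A_i=\nabla^2O_i(x_0)+\rho\,\Xi_i\in\mathcal K,\qquad a_i=A_ix_0-\nabla O_i(x_0)+\rho^3\xi_i,$$

and let $\zeta$ solve (5). By Taylor's theorem, $z$ solves (5) up to an error $C\rho^3$. Thus

$$\|\zeta-z\|\le C\rho^3 .\tag{11}$$

Put $W=(\tau,z_0,\zeta)$ and $Y=(A,z_0,\zeta)$. We have three estimates.

- The density of $Y$ given $X$ is at most $C\rho^{-2n-10d}$, so $h(Y\mid X)\ge(2n+10d)\log\rho-C$.
- Since $\mathbb E\|A-\hat H\|^2\le C\rho^2$, we have $I(Y;X\mid\tau)\ge\mathrm{Ent}([\hat H]\mid\tau)-C$.
- Estimating $z_0$ and $\zeta$ by the estimate of $z$ gives $h(z_0,\zeta\mid\tau)\le10d\log\rho+C$.

As $\tau$ is a function of $X$, these combine to give

$$h(A\mid W)=I(Y;X\mid\tau)+h(Y\mid X)-h(z_0,\zeta\mid\tau)\ge h_\rho(\hat H\mid\tau)-C .$$

It therefore suffices to prove

$$h(A\mid W)\le-n\ell+C\log\ell .\tag{12}$$

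We may assume $h(A\mid W)\ge-n\ell$.

Suppose that $\mathcal E\subset\mathcal K^2$ has volume at most $v<1$ and is determined by $W$ and independent randomness. Conditioning on whether $A\in\mathcal E$ gives Fano's inequality

$$h(A\mid W)\le C-\mathbb P(A\in\mathcal E)\log(1/v).\tag{13}$$

Let $\mathbb P'$ be $\mathbb P$ reweighted in proportion to the volume of $\mathcal S_X$. Then $c\le d\mathbb P'/d\mathbb P\le C$. Under $\mathbb P'$, the density of $(X,z_0)$ relative to the prior times Lebesgue measure is proportional to a product of two indicators, one for each node. So **under $\mathbb P'$ the two nodes are independent given $z_0$.** Steps 3–6 use $\mathbb P'$.

Set

$$\Theta=(L/\ell^{23})^n,\qquad\beta=\ell^{-5},\qquad\Lambda=e^{\ell^{13}},\qquad R=\lceil e^{\ell^{14}}\rceil .$$

Let $\pi_W$ be the density of $A$ given $W$ under $\mathbb P'$. We will show

$$\mathbb P'\big(\pi_W(A)\le\Theta/(2\ell)\big)<1/\ell .\tag{14}$$

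The set $\{\pi_W>\Theta/(2\ell)\}$ has volume at most $2\ell/\Theta$. By (14), it contains $A$ with $\mathbb P$-probability at least $1-C/\ell$. Then (13) gives (12). Suppose from now on that (14) fails.

### Step 3: Revealing the transcript continuously

Encode each message as a number in $[0,1]$, and reveal $z_0$ at time $0$. During the time interval $[t-1,t)$, reveal the path $s\tau_t+B_t(s)$ as $s$ runs from $0$ to $\infty$. Here the $B_t$ are Brownian motions independent of everything else. Let $(\mathcal T_u)_{u\in[0,\infty]}$ be the resulting filtration.

Within such an interval, the posterior is tilted by the factor $\exp(\tau_t\cdot\text{observation}-s\tau_t^2/2)$. This factor is continuous in $s$ and depends on the private variables of the sender only. At the end of the interval, $\tau_t$ is determined.

By Lemma 3.1 and the smoothing in Step 2, the posterior of $(\theta_1,\theta_2)$ is therefore always a state. The posterior density of $\zeta$ is always at most $C\rho^{-6d}$. Its law is almost surely weakly continuous in $u$, where at integer times and at infinity we use martingale convergence. It follows that

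$$\mathrm{conc}_r(u)=\max_y\ \mathbb P'(\|\zeta-y\|\le r\mid\mathcal T_u)$$

is continuous in $u$.

Let $r_k=\alpha^{0.55}R^{-3k}$, and call $k\ge0$ a *stage* if $r_k\ge\alpha^{0.7}$. There are at least $cL/\ell^{14}$ stages. Let $u_k$ be the first time at which $\mathrm{conc}_{r_k}(u)\ge1-\beta$, or $\infty$ if there is none. These stopping times are nondecreasing in $k$. By optional stopping, the posterior given $\mathcal T_{u_k}$ is a state, which we call *state $k$*.

Finally, take nested grids in $\mathbb R^{2d}$, the $k$-th having side $R^2r_k$. Translate them all by one independent vector, uniform in a cell of the coarsest grid. Grid $k+1$ has side $r_k/R$.

### Step 4: Useful stages

Call stage $k$ *useful* if the following hold.

1. $\mathrm{conc}_{r_k}(u_k)=1-\beta$. Let $\zeta_c$ be a $\mathcal T_{u_k}$-measurable center attaining the maximum.
2. State $k$ satisfies (6).
3. The ball of radius $CRr_k$ about $\zeta_c$ lies in one cell $Q$ of grid $k$.
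4. In state $k$, the set $\{A:\nu(A)\le\Theta\}$ has $\nu$-mass at least $1/(4\ell)$.

We show that each stage is useful with probability at least $1/(8\ell)$.

*Condition 1.* By continuity, it suffices that $\mathrm{conc}_{r_k}(0)<1-\beta\le\mathrm{conc}_{r_k}(\infty)$. By (11) and Markov's inequality, the right inequality fails with probability at most $C\rho^6/(\beta r_k^2)\le C\alpha^{0.1}/\beta$.

For the left inequality, put $t=\alpha^{-0.01}$ and let $p$ be the density of $z$ under $\mathbb P$. The entropy and moment bounds give $\mathbb E\log_+p(z)\le C$. So $\|z\|\le t$ and $p(z)\le t$, except with probability $C/L$. On that event the joint density of $(z,z_0)$ is at most $Ct\rho^{-4d}$. Thus, for every function $\psi$,

$$\mathbb P'\big(\|\zeta-\psi(z_0)\|\le r_k\big)\le C\,\mathbb P\big(\|z-\psi(z_0)\|\le2r_0\big)\le\frac CL+Ct^{2d+1}\Big(\frac{r_0}{\rho^2}\Big)^{2d}\le\frac CL .$$

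Taking $\psi$ to be a maximizing center shows that the left inequality fails with probability at most $C/L$.

*Condition 2.* The set $\{A:F_i(A_i,\zeta)>\Lambda q(\zeta)\}$ has volume at most $C/\Lambda$. It is determined by $W$ and the Brownian motions. By (13) and $h(A\mid W)\ge-n\ell$, it contains $A$ with probability at most $C\ell/\log\Lambda=C\ell^{-12}$, under either measure. By Markov's inequality, condition 2 fails with probability at most $C\ell^{-12}/\beta^2=C\ell^{-2}$.

*Condition 3.* The random translation makes this fail with probability at most $C/R$.

*Condition 4.* The set $\{\nu>\Theta\}$ has volume at most $1/\Theta$. Since $\pi_W$ is also the posterior density given $W$ and the Brownian motions,

$$\mathbb P'\big(\nu(A)>\Theta,\ \pi_W(A)\le\Theta/(2\ell)\big)\le1/(2\ell).$$

As (14) fails, we obtain $\mathbb P'(\nu(A)\le\Theta)\ge1/(2\ell)$. Hence condition 4 holds with probability at least $1/(4\ell)$.

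Conditions 1–3 fail with total probability $O(\ell^{-2})$, which proves the claim.

### Step 5: Information gained at a useful stage

Fix a useful stage and write $r=r_k$.

Remove from $\{\nu\le\Theta\}$ the pairs with $\nu_1<c/\ell$ or $\nu_2<c/\ell$. Mass at least $1/(8\ell)$ remains, and on it $\nu_1$ takes values in $O(\ell)$ dyadic ranges. So for some integer $a$, the rectangle

$$S=\{2^{a-1}<\nu_1\le2^a\}\times\{\nu_2\le2^{1-a}\Theta\}$$

has mass $m\ge c\ell^{-2}$. Lemma B.3 applies with $\Theta_1\Theta_2=2\Theta$. For independent $A,A'\sim\nu$, with probability at least $m^2/4$ both lie in $S$ and

$$|\Delta(A,A')|\ge c(m/\Theta)^{1/n}\ge c\,\ell^{21}/L .\tag{15}$$

Lemma B.1 supplies a node $j$ and the number $\Gamma=C\Lambda^4/\beta^4$. Call $A$ *good* if

$$P_A(\|\zeta-\zeta_c\|\le r)\ge\tfrac78,\qquad\nu_j(A_j)\ge\beta,\qquad P_A\big(p_j(\theta_j)>\Gamma r^{-d}\big)\le\tfrac18 .$$

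The pairs that are not good have $\nu$-mass at most $C\beta$.

For good $A$, outside an event of probability $1/4$, the vector $a_j$ lies in a ball of radius $Cr$ and has conditional density at most $\Gamma/(\beta r^d)$. A slab of width $s$ therefore has probability at most $1/4+C\Gamma s/(\beta r)$. So hypothesis 2 of Lemma B.2 holds with $b=c\beta/\Gamma$.

Each of $A$, $(A_1',A_2)$ and $(A_1,A_2')$ has law $\nu$. With probability at least $m^2/4-C\beta\ge c\ell^{-4}$, all three are good, all lie in $S$, and (15) holds. In that case the error term in Lemma B.2 is at most $C\Gamma L^2/(\beta R)=o(L^{-1/2})$. Hence $\delta^2\ge c\,\ell^{21}/L$.

Let $\bar P$ be the law of the subcube of $\zeta$ given $\zeta\in Q$, without conditioning on $A$. By the triangle inequality, one of the three conditional laws is at distance at least $\delta/2$ from $\bar P$. Averaging over $A,A'$ gives

$$\int_{S\cap\text{good}}\mathrm{TV}(\bar P_A,\bar P)^2\,d\nu(A)\ge c\,\ell^{17}/L .\tag{16}$$

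### Step 6: Summing over the stages

Let $\mathcal G_k$ be generated by $\mathcal T_{u_k}$, the grid translation, and the cell of $\zeta$ in grid $k$. Let $\mathcal G_k'$ also include its cell in grid $k+1$. Then $\mathcal G_k\subset\mathcal G_k'\subset\mathcal G_{k+1}$. The corresponding posterior densities $\pi_k(A)$, $\pi_k'(A)$ form a martingale for almost every fixed $A$.

Let $\varphi(s)=s\log s$ for $s\le16\Theta$, continued beyond that point by its tangent line. For every probability density $\pi$ on $\mathcal K^2$,

$$-C\le\int\varphi(\pi)\le C\ell .$$

For $0<s\le4\Theta$ and $s'\ge0$,

$$\varphi(s')-\varphi(s)-\varphi'(s)(s'-s)\ge\tfrac13\big(\sqrt{s'}-\sqrt s\big)^2 .$$

For $s'\le16\Theta$ this is the usual comparison of relative entropy with squared Hellinger distance. For larger $s'$, the left side is at least $\int_s^{2s}(s'-t)\,dt/t\ge s'/3$. Telescoping the convex function $\varphi$ along the martingale gives

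$$\sum_k\mathbb E'\int\mathbf 1\{\pi_k\le4\Theta\}\Big(\sqrt{\pi_k'}-\sqrt{\pi_k}\Big)^2dA\le C\ell .\tag{17}$$

Consider a useful stage, and let $P(Q)\ge1/2$ be the probability of $\zeta\in Q$ in state $k$. On the event $\zeta\in Q$,

$$\pi_k(A)=\nu(A)P_A(Q)/P(Q),$$

which is at most $4\Theta$ on $S$. If $\zeta$ lies in the subcube $Q'$, then $\pi_k'(A)=\pi_k(A)\bar P_A(Q')/\bar P(Q')$. Given $\mathcal T_{u_k}$ and the translation, the $k$-th term of (17) is therefore at least

$$\int_{S\cap\text{good}}P_A(Q)\sum_{Q'}\Big(\sqrt{\bar P_A(Q')}-\sqrt{\bar P(Q')}\Big)^2d\nu(A).$$

Here $P_A(Q)\ge7/8$, and the sum is at least $\mathrm{TV}(\bar P_A,\bar P)^2$. By (16) and Step 4, the left side of (17) is at least

$$\frac{cL}{\ell^{14}}\cdot\frac1{8\ell}\cdot\frac{c\,\ell^{17}}L=c\,\ell^2 .$$

This contradicts (17) for small $\alpha$. Hence (14) holds, and with it (12), (10) and (3).

### Step 7: Conclusion

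Return to the original $N$ nodes. Averaging (3) over all pairs gives

$$h(H\mid\tau)\le\sum_ih(H_i\mid\tau)\le-\frac{Nn}2\,\ell+C\log\ell .$$

Since $h(H)\ge h(Z,H)-h(Z)\ge-C$, the first part of (4) follows. The second follows from Lemma 3.1 and

$$I(D;\tau)\ge I(Z,H;\tau)\ge h(Z,H)-h(Z\mid\tau)-h(H\mid\tau).\qquad∎$$

## D Proof of Theorem 4.1

*Accuracy.* Let $u(t)$ collect the edge averages $(f_i(t)+f_j(t))/2$ and the edge multipliers of ADMM. The multipliers start at zero and stay in the range of the transposed incidence matrix. The optimal state $u^*$ in this space is linear in $Z$.

By Theorem 1 of Shi et al. (2014), one noiseless step from any such state $u$ contracts a fixed Euclidean norm $\|u-u^*\|$ by a factor $\kappa<1$. The new primal iterates are within $C\|u-u^*\|$ of $f^*$.

Let $\epsilon(t)$ stack the noise vectors. By strong convexity, the noise in (1) moves $f_i(t)$ by at most $\|\epsilon_i(t)\|$. Therefore

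$$\|u(t)-u^*\|\le\kappa\|u(t-1)-u^*\|+C\|\epsilon(t)\| .$$

Write $e_i(t)=\|f_i(t)-f^*\|$. Since $\gamma>\kappa$, Minkowski's inequality gives

$$\mathbb E\big[e_i(t)^4\mid D\big]^{1/4}\le C(1+\|Z\|)\gamma^t .\tag{18}$$

So the algorithm is $\alpha$-accurate for some $T=O(L)$ with $\gamma^T\ge c\alpha$.

*Comparison of two datasets.* Let $G$ record the cell of $Z$ in a grid of side $\alpha$ and the cell of $H$ in a grid of side $\delta=L^{-1/2}$. The moment bounds give

$$\mathrm{Ent}(G)\le NdL+\frac{Nn}2\,\ell+C .\tag{19}$$

Let $D,\tilde D$ have the same value of $G$, and put $w=\nabla O(\cdot,\tilde D_i)-\nabla O(\cdot,D_i)$. With $e=\|f-f^*\|$, Assumption 1 gives

$$\|\nabla w(f)\|\le C(\delta+e),\qquad\|w(f)\|\le C(\alpha+\delta e+e^2).\tag{20}$$

Fix the messages before iteration $t$. The optimality condition of (1) is $\Psi(f_i(t))=-2\eta V_i\epsilon_i(t)$, where

$$\Psi(f)=\nabla O_i(f)+2\lambda_i(t-1)+\eta\sum_{j\in\mathscr V_i}\big(2f-f_i(t-1)-f_j(t-1)\big)$$

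is a diffeomorphism. Thus $\Psi(f_i(t))\sim\mathcal N(0,s^2I)$ with $s=2\eta V_i\gamma^t$. Under $\tilde D$ the same holds with $\Psi+w$ in place of $\Psi$.

Put $K=\nabla w\,(\nabla\Psi)^{-1}$. By change of variables, the relative entropy between the two conditional laws of $f_i(t)$ is

$$\mathbb E\Big[\frac{\|w\|^2+2\Psi^Tw}{2s^2}-\log\det(I+K)\Big]=\mathbb E\Big[\frac{\|w\|^2}{2s^2}+\mathrm{tr}K-\log\det(I+K)\Big].$$

The equality is Gaussian integration by parts, applied to the Lipschitz map $w\circ\Psi^{-1}$.

The matrix $I+K$ is a product of two positive definite matrices and has eigenvalues in $[c,C]$. Hence $\mathrm{tr}K-\log\det(I+K)\le C\|\nabla w\|^2$. The chain rule, (18) and (20) now give

$$\mathrm{KL}\big(P_{\tau\mid D}\,\|\,P_{\tau\mid\tilde D}\big)\le C(1+\|Z\|)^4\sum_{t=1}^T\big(\alpha^2\gamma^{-2t}+\delta^2+\gamma^{2t}\big)\le C(1+\|Z\|)^4 .$$

*Leakage.* Take $\tilde D$ to be a conditionally independent copy of $D$ given $G$. By convexity of relative entropy, $I(D;\tau\mid G)\le C$. Together with (19), this proves the first bound. Conditioning on $(Z,H)$ instead of $G$ proves the second. ∎

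## E Examples and Proof of Corollary 5.1

*Logistic and least squares classification.* Use the regularizer $\frac\mu2\|f\|^2$ and the signed features $v=yx$. Assumption 1 and the moment bound are immediate. By the implicit function theorem, $(Z,H)$ is a real analytic function of the signed features.

Consider a configuration in which the signed features of each node sum to zero and affinely span $\mathbb R^d$. There $f^*=0$. For each node, the map to $(\sum v,\sum vv^T)$ has a surjective differential, because no nonzero affine map vanishes on an affinely spanning set. So the differential of $(\nabla O_i(0),\nabla^2O_i(0))_i$ is onto. The differential of $(Z,H)$ is an invertible linear transform of it and is also onto.

Append suitable coordinates to $(Z,H)$ to obtain an analytic map between spaces of equal dimension whose Jacobian is not identically zero. On a compact ball, the logarithm of the absolute Jacobian is integrable, and the number of regular preimages is uniformly bounded (Gabrielov, 1968). By change of variables, the image of a bounded density has finite entropy. All coordinates are bounded, so its marginal $(Z,H)$ has finite entropy too. Assumption 2 thus holds for large enough $M$.

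*Proof of Corollary 5.1.* Assume $0<\varepsilon\le1$; the case $\varepsilon=0$ is then excluded by monotonicity. By Bun and Steinke (2016), either privacy hypothesis implies that datasets differing in $k$ samples give transcript laws with relative entropy at most $(k\varepsilon)^2/2$.

Fix unit vectors $v_1,\dots,v_n$ whose outer products span the symmetric matrices. Draw weights $w_{ik}$ independently and uniformly from $[0,1/(2n)]$.

At node $i$, reserve $\lfloor B/n\rfloor$ samples for each $k$. Give $\lfloor Bw_{ik}\rfloor$ of them the feature $v_k$. If $Bw_{ik}$ has a nonzero fractional part $s$, give one more the feature $\sqrt s\,v_k$. All remaining features are zero, and all labels are $1$. Then

$$H_i=\mu I+\sum_kw_{ik}v_kv_k^T .$$

Given the weights, $Z$ is a bi-Lipschitz affine image of $(b_1,\dots,b_N)$. Counting $b_i$ as part of $D_i$, Assumptions 1 and 2 hold with constants independent of $B$.

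Divide the range of each weight into $m=\lceil\varepsilon B\rceil$ equal intervals. Two datasets whose weights lie in the same intervals differ in at most $Nn(B/m+2)$ samples. Their transcript laws therefore have relative entropy at most $C$. As in Appendix D,

$$I(H;\tau)\le Nn\log m+C .$$

Comparison with (4) gives $\lceil\varepsilon B\rceil\ge\sqrt L/\ell^{C}$. For small $\alpha$, this proves the corollary after increasing $C$. ∎
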